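\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\mumax}{\mu_{\max}}

\title{Scheduling Soft Real-Time Applications on Multiple Cores:\\
A Short Proof of the Efficiency Bound for LDF+Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft real-time applications that share a computing system each need a prescribed fraction of their tasks to finish on time. Du and de Veciana studied the policy that ranks users by Largest Deficit First (LDF) and then schedules their tasks greedily. For identical cores, a common period $\delta$, and independent workloads that are New Better than Used in Expectation (NBUE) with means $\mu_i$, they proved that this policy has efficiency ratio at least $1-\max_i\mu_i/\delta$ relative to all non-clairvoyant policies. We give a shorter, self-contained proof in the same model. It runs the greedy scheduler on the same workloads as a competing policy and follows one random variable, the deficit-weighted work that the greedy scheduler starts. It needs no inner bound on the feasibility region, no constraints indexed by subsets of users, and no accounting of residual workloads. The only outside result used is Foster's criterion.
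\end{abstract}

\noindent{\small\textbf{Keywords:} soft real-time applications, largest deficit first, greedy task scheduling, NBUE workloads, efficiency ratio.}

\section{Introduction}

Shared computing platforms increasingly host applications, such as baseband processing and video conferencing, whose tasks are worthless once they are late. These Soft Real-Time (SRT) applications can lose some tasks, so their Quality of Service (QoS) is specified by the long-run fraction completed on time. Task workloads are random, and a scheduler usually learns a workload only when the task ends.

A natural policy, LDF+Greedy, ranks users in each period by how far they have fallen behind their QoS targets and gives each free core the next task on the list. It never preempts and needs no workload statistics. Du and de Veciana \cite{DdV} showed that, with identical cores and independent NBUE workloads, it gives up at most a fraction $\max_i\mu_i/\delta$ of the feasible QoS region. Here $\mu_i$ is the mean workload of user $i$ and $\delta$ is the common period. We reprove this theorem by answering two questions:
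\begin{itemize}
\item How much core time must a policy spend on a user to meet that user's target?
\item How does this compare with the work that the greedy scheduler \emph{starts}, whether or not it finishes it?
\end{itemize}

\medskip\noindent\textbf{\emph{Related Work.}}
The QoS model goes back to \cite{AtB}, and the optimality of deficit-based priorities for one server with geometric workloads to \cite{HBK}. The closest work is \cite{DdV}, which contains the only earlier proof of the theorem that we know. That proof has three stages. First, an identity for residual workloads in a stationary period gives an outer bound. It is written out in discrete time. Second, a Lyapunov argument with summation by parts gives an inner bound for LDF, with one constraint for each subset of users; see also \cite{DdV2}. Third, the identity is used again, together with two estimates on the greedy schedule, to verify those constraints.

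We keep three ideas from \cite{DdV}: the quadratic Lyapunov function with weights $\mu_i$, the independence between a task's workload and the event that it starts, and the charging of each unfinished task to a busy core. Our inequalities \eqref{eq:a} and \eqref{eq:b} are weighted counterparts of the two estimates just mentioned.

The other ingredients are also classical. The drift argument is due to \cite{TaE}, and \cite{LiS} shows that approximating the maximum weight within a given factor supports that fraction of the capacity region. The exchange step is the one that solves the fractional knapsack problem \cite{Dan}. Truncated sizes are used to bound adaptive policies for the stochastic knapsack problem in \cite{DGV}, and the truncated-mean form of the NBUE property comes from the theory of age replacement \cite{MaP}.

\medskip\noindent\textbf{\emph{Our Contributions.}}
The theorem is not new. Our contribution is a proof consisting of two short lemmas and one drift inequality, which is simpler in two respects.

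First, we observe that any non-clairvoyant policy serves a task up to a cutoff that is independent of the task's workload. One application of the NBUE inequality at this cutoff replaces the residual workload identity and covers discrete and continuous time together.

Second, we compare the greedy scheduler directly with a competing policy, on the same workloads and with the current deficits as weights. Two pathwise bounds on one random variable then give the drift of LDF. This removes the inner bound theorem, the subset constraints and the summation by parts, along with the passage from the interior of the inner bound to its closure.

\medskip\noindent\textbf{\emph{Paper Organization.}}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:outer} and~\ref{sec:ldf} contain the whole proof. Section~\ref{sec:gen} adapts it to three variants from \cite{DdV}, and Section~\ref{sec:concl} concludes. The Appendix has two complements on which the proof does not depend.

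\section{System Model}\label{sec:model}

We use the model and the standing assumptions of \cite{DdV}.

\subsection{Soft Real-Time (SRT) User Model}

Time is divided into periods $t=1,2,\dots$ of length $\delta$. Each user $i\in N=\{1,\dots,n\}$ releases one task at the start of every period, and the task is dropped if it is incomplete at the end. Its workload $W_i$ has mean $\mu_i\in(0,\infty)$, and we write $\mumax=\max_i\mu_i$. Workloads are independent across users and periods, and their distribution depends only on the user.

Workloads are assumed \textbf{NBUE}, that is, $\E[W_i-c\mid W_i>c]\le\mu_i$ for $c>0$ whenever $\Pr(W_i>c)>0$. Equivalently,
\begin{equation}\label{eq:nbue}
\E[(W_i-c)^+]\le\mu_i\Pr(W_i>c).
\end{equation}
Letting $c\downarrow0$ shows that $W_i>0$ almost surely and that \eqref{eq:nbue} also holds at $c=0$. The main theorem uses \eqref{eq:nbue} only for $c\le\delta$.

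\subsection{Computing Infrastructure}

There are $m$ identical unit-speed cores. At any instant a core serves at most one task and a task occupies at most one core. Preemption and migration are allowed.

A \emph{non-clairvoyant} policy may use the workload distributions, the history of earlier periods, and its own randomness, which is independent of the workloads. About the current workloads it learns only which tasks have completed so far, and when. So if $W_i$ alone is changed, the schedule stays the same until task $i$ completes under one of the two values.\footnote{If a policy is unspecified after an observation that the workload distributions rule out, we let it idle from then on.}

\subsection{SRT QoS Feasibility}

A QoS requirement is a rational vector $\q\in[0,1]^n$. Let $Y_i(t)$ indicate that the task of user $i$ completes in period $t$. The deficits evolve as
\begin{equation}\label{eq:deficit}
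X_i(t)=[X_i(t-1)+q_i-Y_i(t)]^+ .
\end{equation}
As in \cite{DdV}, the deficit vector $\X(t)$ is assumed to be an irreducible Markov chain under the policies considered. We take $\X(0)$ to be a fixed state of this chain.

\begin{definition}
A policy $\eta$ \textbf{fulfills} $\q$ if $\X(t)$ is positive recurrent. Let $F_\eta$ be the set of requirements that $\eta$ fulfills, and let $F$ be the union of the $F_\eta$ over non-clairvoyant policies. The \textbf{efficiency ratio} of $\eta$ is $\sup\{\theta:\theta F\subseteq F_\eta\}$, where $\theta$ ranges over the nonnegative rationals.
\end{definition}

We use \emph{Foster's criterion} \cite{Fos}: an irreducible chain on a countable state space is positive recurrent if there is a function $L\ge0$ whose expected one-step change is finite at every state and at most $-1$ outside a finite set.

\section{Outer Bound for the System Feasibility Region}\label{sec:outer}

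The following lemma is all we need to know about competing policies. It says that each on-time completion costs at least one mean workload, on average.

\begin{lemma}\label{lem:service}
If $\q\in F$, there are random variables $U_1,\dots,U_n$, defined jointly with the workloads $W_1,\dots,W_n$ of one period, such that
\[
0\le U_i\le W_i,\qquad \sum_i U_i\le m\delta,\qquad \E[U_i]\ge\mu_iq_i .
\]
\end{lemma}

\begin{proof}
Let $\eta$ fulfill $\q$. The first return time $\tau$ of the deficits to $\X(0)$ has finite mean, and \eqref{eq:deficit} gives $\sum_{t\le\tau}Y_i(t)\ge\tau q_i$. Choose an index $t$ with probability $\Pr(\tau\ge t)/\E[\tau]$, draw the first $t-1$ periods conditionally on $\tau\ge t$, and let $\eta$ run period $t$. The event $\{\tau\ge t\}$ depends only on earlier periods, so the workloads $W_i$ of the chosen period have their usual joint law and are independent of its past. Its completion indicators $Y_i$ satisfy
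\[
\E[Y_i]=\frac{\E\big[\sum_{t\le\tau}Y_i(t)\big]}{\E[\tau]}\ge q_i .
\]

Let $U_i$ be the core time given to task $i$ in this period. The first two claims are clear. For the third, let $C_i\le\delta$ be the core time that task $i$ would receive if $W_i$ were infinite and everything else were unchanged. Then $C_i$ is independent of $W_i$. By non-clairvoyance, $U_i=\min(W_i,C_i)$, and the task completes exactly when $W_i\le C_i$. Applying \eqref{eq:nbue} conditionally on $C_i$,
\[
\E[U_i]=\mu_i-\E[(W_i-C_i)^+]\ \ge\ \mu_i-\mu_i\Pr(W_i>C_i)=\mu_i\E[Y_i]\ \ge\ \mu_iq_i. \qedhere
\]
\end{proof}

Summing over users gives the outer bound of \cite{DdV}.

\begin{corollary}\label{cor:outer}
With NBUE workloads, every $\q\in F$ satisfies $\sum_i\mu_iq_i\le m\delta$.
\end{corollary}

\section{Largest Deficit First (LDF) Based Policies}\label{sec:ldf}

\begin{definition}
In each period, \textbf{LDF+Greedy} lists the users in order of nonincreasing deficit. Ties are broken arbitrarily, possibly at random, without reference to the current workloads. Whenever a core is free, it takes the next task on the list and runs it until the task completes or the period ends.
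\end{definition}

\begin{theorem}[Du and de Veciana \cite{DdV}]\label{thm:main}
In the model of Section~\ref{sec:model}, the efficiency ratio of LDF+Greedy is at least
\[
\gamma_1=1-\frac{\mumax}{\delta}.
\]
That is, LDF+Greedy fulfills $\theta\q$ for every $\q\in F$ and every rational $0\le\theta<\gamma_1$.
\end{theorem}

Intuitively, the greedy scheduler starts at least as much weighted work as any policy can perform. It loses at most one task per core, and only on a core that has started more than $\delta$ units of work of equal or higher weight. We make this precise for one period and then compute the drift.

\subsection{Greedy Scheduling in One Period}

\begin{lemma}\label{lem:greedy}
Suppose $\gamma_1\ge0$, and let $x_1\ge\dots\ge x_n\ge0$. Let $p_i$ be the probability that task $i$ completes when the greedy scheduler uses the list $1,\dots,n$. Then for every $\q\in F$,
\[
\sum_i x_i\mu_ip_i\ \ge\ \gamma_1\sum_i x_i\mu_iq_i .
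\]
\end{lemma}

\begin{proof}
Take $W_i$ and $U_i$ from Lemma~\ref{lem:service} and run the greedy scheduler on these workloads. Let $B_i$ indicate that it starts task $i$ before time $\delta$, and let $A_i$ indicate that it starts task $i$ but does not complete it. Define the weighted started work
\[
V=\sum_i x_iB_iW_i .
\]
Since $B_i$ depends only on $W_1,\dots,W_{i-1}$, we have $\E[V]=\sum_ix_i\mu_i\E[B_i]$. We claim that, for every realization,
\begin{align}
V&\ge\sum_i x_iU_i, \label{eq:a}\\
V&\ge\delta\sum_i x_iA_i. \label{eq:b}
\end{align}

If all tasks start, \eqref{eq:a} follows from $U_i\le W_i$. Otherwise no core is ever idle, so the started tasks have total workload at least $m\delta\ge\sum_iU_i$. We can therefore move the amounts $U_i$ of the unstarted tasks onto started tasks, without any task $j$ receiving more than $W_j$ in total. The started tasks come first on the list, so this does not decrease the weighted sum, and the result is at most $V$.

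For \eqref{eq:b}, note that a core ends the period with at most one unfinished task. If that task is $i$, then the tasks started on this core have total workload greater than $\delta$, and all have weight at least $x_i$. They contribute at least $\delta x_i$ to $V$. Sum over the cores.

Finally, $p_i=\E[B_i]-\E[A_i]$. Using \eqref{eq:b}, then \eqref{eq:a} and Lemma~\ref{lem:service},
\[
\sum_ix_i\mu_ip_i=\E[V]-\sum_ix_i\mu_i\E[A_i]\ \ge\ \Big(1-\frac{\mumax}{\delta}\Big)\E[V]\ \ge\ \gamma_1\sum_ix_i\mu_iq_i. \qedhere
\]
\end{proof}

\subsection{Performance Analysis of LDF+Greedy Scheduling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run LDF+Greedy with requirement $\theta\q$, and let $L(\x)=\sum_i\mu_ix_i^2$. Given $\X(t)=\x$, let $p_i$ be the probability that task $i$ completes in the next period. The list is sorted by $\x$, so Lemma~\ref{lem:greedy} applies however ties are broken. Since $([x+z]^+)^2\le x^2+2xz+1$ for $|z|\le1$,
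\begin{align}
\E[L(\X(t+1))-L(\x)\mid\X(t)=\x]
&\le\sum_i\mu_i+2\sum_ix_i\mu_i(\theta q_i-p_i)\notag\\
&\le\sum_i\mu_i-2(\gamma_1-\theta)\sum_ix_i\mu_iq_i. \label{eq:drift}
\end{align}
The states where the last expression exceeds $-1$ form a bounded set, because a coordinate with $q_i>0$ is bounded there and a coordinate with $q_i=0$ never exceeds $X_i(0)$. This set is finite, since $X_i(t)$ lies in $D^{-1}\mathbb Z$ or in $X_i(0)+D^{-1}\mathbb Z$, where $D$ is a common denominator of $\theta\q$. Foster's criterion completes the proof.
\end{proof}

The theorem in \cite{DdV} is worded as ``exceeds $\gamma_1$'', and the inequality proved there is the weak one above. Appendix~\ref{app:strict} shows that the strict inequality holds as well.

\section{Possible Generalizations}\label{sec:gen}

The proof also yields the following results of \cite{DdV}. In each case we modify one lemma or both, and the drift argument is unchanged. We do not consider users with different periods.

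\subsection{Cores with Different Processing Speeds}

Let the speeds be $s_1\ge\dots\ge s_m>0$, with average $\bar s$, and measure $U_i$ and $C_i$ in units of work. With \eqref{eq:nbue} assumed for $c\le s_1\delta$, Lemma~\ref{lem:service} and inequality \eqref{eq:a} hold with capacity $m\bar s\delta$ in place of $m\delta$. Under both schedulers below, $B_i$ still depends only on the workloads earlier in the list.

Under the \emph{non-preemptive} greedy scheduler, a core with an unfinished task has started more than $s_m\delta$ units of work. So \eqref{eq:b} holds with $s_m\delta$ in place of $\delta$, and the efficiency ratio is at least $1-\mumax/(s_m\delta)$.

The \emph{preemptive} greedy scheduler always runs the $j$th incomplete task of the list on core $j$. At most $m$ started tasks are unfinished at the end. Let $z_1\ge\dots\ge z_m$ be their weights, padded with zeros. These tasks are incomplete throughout the period, so if $z_j>0$, core $j$ always runs a task of weight at least $z_j$. As $s_j$ and $z_j$ are both nonincreasing, Chebyshev's sum inequality gives
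\[
V\ge\delta\sum_js_jz_j\ge\bar s\delta\sum_jz_j=\bar s\delta\sum_ix_iA_i .
\]
The efficiency ratio is therefore at least $1-\mumax/(\bar s\delta)$.

\subsection{Tasks Consisting of Sub-Tasks}

Return to identical cores. Suppose each task is a chain of independent NBUE sub-tasks whose completions the policy can observe. Apply the cutoff argument of Lemma~\ref{lem:service} to each sub-task. Its expected core time is at least its mean workload times its completion probability, and that probability is at least $\E[Y_i]$. Summing along the chain gives $\E[U_i]\ge\mu_i\E[Y_i]$, so Theorem~\ref{thm:main} continues to hold.

\subsection{Task Selection under Deterministic Workloads}

Suppose the cores are identical and $W_i=\mu_i\le\delta$. The policy LDF+TS/LLREF selects the longest initial segment $J$ of the LDF list with $\sum_{i\in J}\mu_i\le m\delta$. It runs these tasks with LLREF, which completes any set of tasks with workloads at most $\delta$ and total workload at most $m\delta$ \cite{CRJ}.

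Let $\gamma_2=1-\mumax/(m\delta)$ and $\q\in F$. Either $J=N$ or, by Corollary~\ref{cor:outer},
\[
\sum_{i\in J}\mu_i>\gamma_2m\delta\ge\sum_{i\in N}\gamma_2\mu_iq_i .
\]
The exchange argument for \eqref{eq:a}, applied to the amounts $\gamma_2\mu_iq_i\le\mu_i$, gives $\sum_{i\in J}x_i\mu_i\ge\gamma_2\sum_{i\in N}x_i\mu_iq_i$. This replaces Lemma~\ref{lem:greedy}, so the efficiency ratio is at least $\gamma_2$.

\section{Conclusion}\label{sec:concl}

The efficiency bound for LDF+Greedy follows from comparing two quantities with the weighted work $V$ that the greedy scheduler starts. The weighted demand of any feasible requirement is at most $\E[V]$, and the greedy scheduler's expected weighted completions are at least $(1-\mumax/\delta)\E[V]$. The NBUE inequality is needed only for the first comparison. The second holds for any independent positive workloads with finite means.

\appendix
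\section{Appendix}

\subsection{The Inequality in Theorem~\ref{thm:main} is Strict}\label{app:strict}

An efficiency ratio is nonnegative, so assume $\gamma_1\ge0$. For $\x\ne\mathbf 0$, inequality \eqref{eq:b} is almost surely strict. If its right side vanishes, this is because $V\ge x_1W_1>0$. Otherwise it is because a core with an unfinished task has started \emph{more} than $\delta$ units of work. Hence
\[
\frac{\sum_ix_i\mu_i\E[A_i]}{\E[V]}<\frac{\mumax}{\delta}.
\]
For a fixed list, the left side is continuous on the compact set of ordered nonnegative weights with $\sum_ix_i=1$. There are finitely many lists, so its overall maximum $\rho$ is less than $\mumax/\delta$. Lemma~\ref{lem:greedy} and Theorem~\ref{thm:main} then hold with $1-\rho>\gamma_1$ in place of $\gamma_1$.

\subsection{The General Inner Bound}

The inner bound of \cite{DdV} is not needed above. We record it for completeness, with their summation by parts written as an integral.

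Let a task scheduler complete task $i$ with probability $p_i(\mathbf d)$ under the list $\mathbf d$. Suppose there are $\epsilon>0$ and positive weights $\alpha_i$ such that
\[
\sum_{i\in S}\alpha_i(q_i+\epsilon)\le\sum_{i\in S}\alpha_ip_i(\mathbf d)
\]
whenever $S$ is an initial segment of $\mathbf d$. Then LDF with this scheduler fulfills $\q$. Indeed, under LDF each set $\{i:x_i>s\}$ is an initial segment, so
\[
\sum_i\alpha_ix_i\big(p_i(\mathbf d)-q_i-\epsilon\big)
=\int_0^\infty\sum_{i:\,x_i>s}\alpha_i\big(p_i(\mathbf d)-q_i-\epsilon\big)\,ds\ \ge\ 0 .
\]
As in \eqref{eq:drift}, the drift of $\sum_i\alpha_ix_i^2$ is at most $\sum_i\alpha_i-2\epsilon\sum_i\alpha_ix_i$, and Foster's criterion applies.

\end{document}
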